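# A Short Proof of a Corrected Expansion for Backfitting in Generalised Additive Models with Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Pan, Lv and Zhang (2018) fit generalised additive models with unknown link function by local linear quasi-likelihood backfitting. Their main theorem is a uniform expansion of the estimator. Its formulas need correction, and we give a short proof of a corrected version. Treating the index as one more covariate turns all steps of the algorithm into a single formula. One maximal inequality linearises this formula, and Schauder's theorem then gives, with probability tending to one, a uniformly consistent fixed point that satisfies the expansion.

The result falls short of the generality originally claimed. Besides kernel, smoothness, tail and invertibility conditions, we require a regular design whose index density is bounded away from zero. We also restrict the bandwidths: a common order $n^{-\alpha}$ is allowed for $0<\alpha<3/13$, which includes the optimal order $n^{-1/5}$. We do not prove uniqueness of the fixed point, convergence of the iteration, or semiparametric efficiency.

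*Key words and phrases:* Backfitting; Chaining; Generalised additive model; Local linear smoothing; Unknown link function.

## 1 Introduction

Additive structure allows a regression function of many variables to be estimated at one-dimensional rates. For a known link function, the theory of backfitting has been developed by Buja *et al.* (1989), Opsomer and Ruppert (1997), Mammen *et al.* (1999) and Yu *et al.* (2008), among others. For an unknown link, see Horowitz (2001) and Horowitz and Mammen (2007, 2011). The last of these papers proves pointwise asymptotic normality for an estimator different from the one studied here.

Lin, Pan, Lv and Zhang (2018), henceforth LPLZ, consider a response $Y$ and covariates $\mathbf X=(X_1,\dots,X_d)'$ with

$$E(Y|\mathbf X)=m(U),\qquad Var(Y|\mathbf X)=V\{m(U)\},\qquad U=\sum_{j=1}^d g_j(X_j),\tag{1.1}$$

where only $V$ is known. Their Theorem 2 expands the error of a backfitting estimator uniformly into noise, bias and a smaller remainder. Their normality and efficiency statements are derived from this expansion. We follow the numbering of their manuscript of November 7, 2017, and we know of no other proof for this estimator.

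The printed conclusion needs three corrections.

1. Its operator $\Psi$ lacks the terms linking different components. Once these are restored, the derivative of the estimating equations annihilates the shifts and the rescaling that leave (1.1) unchanged. The standardisation step must therefore enter the operator and the bias.
2. Its variance does not depend on the kernel $K$. The true limiting variance is proportional to $\int K^2$ (Corollary 1 below).
3. One normal vector cannot represent the noise at all points, because the noise at distinct points is asymptotically independent. The uniform statement must be made for a kernel average, adjusted at the boundary, with normality holding pointwise.

We prove the corrected expansion for the same algorithm, in the supremum norm up to the boundary, with the same order of remainder. **We do not obtain it under the printed hypotheses alone.** We narrow the range of bandwidths, impose regularity on the design, and take the second derivatives to be continuous. Our estimator is any fixed point in an explicit neighbourhood of the truth, and we prove that one exists.

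The argument of LPLZ has three stages: a separate consistency proof, separate expansions of the link and component equations, and a recursion among four error rates. We linearise one formula once. Existence, consistency and the expansion all follow from that calculation, and no lemma of LPLZ is used.

The tools are not new. Controlling an estimated covariate through the entropy of a class containing it is the method of Mammen *et al.* (2012), the closest work technically. Chaining goes back to Dudley (1967), and our covering argument to Kolmogorov and Tikhomirov (1961). Yu *et al.* (2008) use a Newton map for backfitting equations with known link. Aitchison and Silvey (1958) obtain consistent roots of constrained likelihood equations from a topological fixed point theorem.

Section 2 describes the procedure and Section 3 states the results. Section 4 gives an example, and Section 5 discusses what remains unproved. Notations and proofs are in the two appendices.

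## 2 Estimation procedure

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1.1), normalised by

$$Eg_j(X_j)=0\ \ (j=1,\dots,d),\qquad \sum_{j=1}^d Var\{g_j(X_j)\}=1,\qquad Cov\{X_1,g_1(X_1)\}>0.\tag{2.1}$$

Write $P_n$ for the sample average, $P$ for expectation, and $\varepsilon=Y-m(U)$. Throughout, $j$ runs over $1,\dots,d$, while $k$ and $l$ run over $0,\dots,d$. We give the link the label $0$ and set

$$(\theta_0,Z_0,c_0)=(m,U,1),\qquad(\theta_j,Z_j,c_j)=(g_j,X_j,\dot m(U)),$$

$$\omega_k=c_k/V\{m(U)\},\qquad W_k=c_k\omega_k .$$

### 2.1 Updating one function when the others are given

The state of the algorithm consists of functions $\tilde\theta_0,\dots,\tilde\theta_d$ and an estimate $\tilde\rho$ of $\dot m$. It determines $\tilde U=\sum_j\tilde\theta_j(X_j)$, $\tilde\mu=\tilde\theta_0(\tilde U)$, and

$$(\tilde Z_0,\tilde c_0)=(\tilde U,1),\quad(\tilde Z_j,\tilde c_j)=(X_j,\tilde\rho(\tilde U)),\quad\tilde\omega_k=\tilde c_k/V(\tilde\mu),\quad\tilde W_k=\tilde c_k\tilde\omega_k .$$

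With bandwidth $h_k$, the new value $\alpha_0$ and slope $\alpha_1$ of the $k$th function at $z$ solve

$$P_n\Big[K\Big(\frac{\tilde Z_k-z}{h_k}\Big)\binom{1}{\tilde Z_k-z}\Big\{\tilde\omega_k(Y-\tilde\mu)+\tilde W_k\big(\tilde\theta_k(\tilde Z_k)-\alpha_0-\alpha_1(\tilde Z_k-z)\big)\Big\}\Big]=0.\tag{2.2}$$

For $k\ge1$ this is formula (2.8) of LPLZ. For $k=0$ the two terms $\tilde\mu$ and $\tilde\theta_0(\tilde Z_0)$ cancel, and it is their formula (2.9).

### 2.2 Iterative algorithm and its fixed points

One sweep solves (2.2) for all $k$ and $z$, and takes the slope for $k=0$ as the new $\tilde\rho$. It then centres each new component at its sample mean and divides all components by the square root of the sum of their sample variances. The sample version of the sign restriction in (2.1) is imposed.

LPLZ update the link after the components, and we update everything simultaneously. The fixed points are the same. We write $\hat\theta=(\hat m,\hat g_1,\dots,\hat g_d)$ for the functions at a fixed point.

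## 3 Asymptotic properties

Let $h=\min_kh_k$, $\bar h=\max_kh_k$ and

$$r_n=\bar h^2+(nh)^{-1/2}.$$

This has the same order as the quantity $\sum_k\{h_k^2+(nh_k)^{-1/2}\}$ in the remainder of LPLZ. We use the following conditions.

**(C1)** $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.

**(C2)** $X_j$ takes values in $I_j=[-1,1]$, and $U$ takes values in a compact interval $I_0$.

**(C3)** Each $g_j$ is $C^2$ on $I_j$, $m$ is $C^2$ near $I_0$, and $V$ is positive and $C^1$ near $m(I_0)$.

**(C4)** $E(|Y|^\ell|\mathbf X)\le C\ell!M^\ell$ for some constants $C,M$ and all integers $\ell\ge2$.

**(C5)** Each $Z_k$ has a bounded density $f_k$, and $(Z_k,Z_l)$ has a density $f_{kl}$ for $k\ne l$. There are $\beta\in(0,1]$ and versions of

$$w_k(z)=E(W_k|Z_k=z)f_k(z),\qquad p_{kl}(z,y)=E(\omega_kc_l|Z_k=z,Z_l=y)f_{kl}(z,y)$$

such that $w_k$ is positive and $\beta$-Hölder on $I_k$, and $z\mapsto p_{kl}(z,\cdot)$ is $\beta$-Hölder from $I_k$ into $L^1(I_l)$.

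**(C6)** $r_n=O(n^{-\kappa}h^{5/3})$ for some $\kappa>0$.

For the last condition, give $\mathcal C=\prod_kC(I_k)$ the supremum norm and define operators on it by

$$(Aq)_k(z)=\frac1{w_k(z)}\sum_{l\ne k}\int p_{kl}(z,y)q_l(y)\,dy,$$

$$(\Pi q)_0=q_0,\qquad(\Pi q)_j=q_j-Eq_j(X_j)-g_j\sum_{i=1}^dE\{g_i(X_i)q_i(X_i)\}.$$

The operator $A$ carries errors in the other functions into the $k$th update, and $\Pi$ is the derivative of the standardisation.

**(C7)** $\Psi=I+\Pi A$ has a bounded inverse on $\mathcal C$.

Conditions (C1)–(C4) correspond to (A1)–(A4) of LPLZ, with continuous second derivatives in place of bounded ones. The Epanechnikov kernel is allowed. Condition (C7) is their invertibility condition, stated for the corrected operator. Their unique-root condition (A5) is not used.

Condition (C5) is an addition. It keeps the index density away from zero on $I_0$, so that the link can be smoothed up to the endpoints. Condition (C6) is stronger than their (A6). When all $h_k\asymp n^{-\alpha}$, it says that $0<\alpha<3/13$.

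Condition (C7) follows from identifiability of the linearised model.

**Proposition 1** *Assume (C2), (C3) and (C5). Suppose that every $q\in\mathcal C$ with $q_0(U)+\dot m(U)\sum_jq_j(X_j)=0$ a.s. satisfies $q_j=t_j+t_0g_j$, $j=1,\dots,d$, for some constants $t_0,\dots,t_d$. Then (C7) holds.*

Appendix A defines a set $\mathcal B_n$ of errors of size at most $r_n\log^2n$, with prescribed moduli of continuity.

**Theorem 1** *Under (C1)–(C7), with probability tending to one the algorithm has a fixed point whose error lies in $\mathcal B_n$. For such a fixed point,*

$$\max_k\sup_{z\in I_k}|\hat\theta_k(z)-\theta_k(z)|\le r_n\log^2n\to0.$$

Let $\xi=(\xi_k)$ and $b=(b_k)$ be the local linear noise and bias terms, defined on the whole of each $I_k$ in Appendix A. At distance at least $h_k$ from the endpoints they are

$$\xi_k(z)=\frac{P_n[K\{(Z_k-z)/h_k\}\,\omega_k\varepsilon]}{h_kw_k(z)},\qquad b_k(z)=h_k^2B_k(z),\qquad B_k=\tfrac12\ddot\theta_k\int t^2K(t)\,dt.$$

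**Theorem 2** *Under (C1)–(C7),*

$$\Psi(\hat\theta-\theta)=\xi+\Pi b+o_p(r_n)$$

*in the norm of $\mathcal C$, uniformly over the fixed points whose error lies in $\mathcal B_n$. For finitely many distinct pairs $(k,z)$ with $z$ interior to $I_k$, the variables $(nh_k)^{1/2}\xi_k(z)$ converge jointly in law to independent $N\big(0,\int K^2/w_k(z)\big)$ variables.*

This is the corrected form of Theorem 2 of LPLZ. With $H=\mathrm{diag}(h_0,\dots,h_d)$, it gives the limit law of the estimator itself.

**Corollary 1** *Assume (C1)–(C7), $\bar h=O(h)$ and $nh^5=O(1)$. For fixed points and pairs $(k,z)$ as in Theorem 2,*

$$(nh_k)^{1/2}\big\{\hat\theta_k(z)-\theta_k(z)-(\Psi^{-1}\Pi H^2B)_k(z)\big\}\to N\Big(0,\frac{\int K^2}{w_k(z)}\Big)$$

*jointly in law, with independent limits.*

The variance is that of a one-dimensional smoother with the other functions known. The bias involves all the functions, as in ordinary backfitting (Opsomer and Ruppert, 1997). If the fixed point is not chosen measurably, these statements are read in outer probability.

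## 4 An example

We check that (C5) and (C7) can hold together. Let $\mathbf X$ be uniform on the hexagon $\{\mathbf x\in[-1,1]^2:|x_1+x_2|\le1\}$ and let $g_1(x)=g_2(x)=3x/\sqrt5$. Take $m$ and $V$ as in (C3), with $\dot m>0$.

Each of $X_1$, $X_2$ and $X_1+X_2$ has density $(2-|x|)/3$ on $[-1,1]$. Thus (2.1) holds, and the $w_k$ are positive and Lipschitz. Each $p_{kl}$ is a Lipschitz function times the indicator of a hexagon whose sections have Lipschitz endpoints. Hence (C5) holds with $\beta=1$.

The identity in Proposition 1 reads $q_1(x_1)+q_2(x_2)=F(x_1+x_2)$ for a continuous $F$. Taking the mixed derivative in the sense of distributions gives $F''=0$. So $q_1$ and $q_2$ are affine with a common slope, and (C7) holds.

Applying increasing $C^2$ diffeomorphisms of $[-1,1]$ to the covariates gives examples with nonlinear components.

## 5 Discussion

Three gaps remain between our results and the statements of LPLZ.

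First, their (A6) asks only that $h_k\to0$ and $nh_k/\log n\to\infty$. Their own proof does not cover this range. It uses consistency of the estimated slope of the link, whose variance has order $(nh_0^3)^{-1}$ even when the index is known. We do not claim that (C6) is sharp. Their efficiency theorem requires $nh_k^4\to0$, which (C6) excludes, so it is not proved here.

Second, (C5) excludes designs whose index density vanishes at the ends of its range. Uniform covariates on a square with linear components are one such design.

Third, our results are local. They do not exclude fixed points outside $\mathcal B_n$, give uniqueness inside it, or show that the iteration converges.

## Appendix A: Notations

We take $n$ large. The norm $\|\cdot\|$ is the supremum norm. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, the point $z$ or the state of the algorithm.

**Scales.** Put

$$\lambda=\log n,\qquad a=\lambda^2r_n,\qquad\gamma=\lambda a/h,\qquad\delta=\gamma^{3/2}/h.$$

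We have $\gamma\ge\bar h^2/h\ge\bar h$, and hence $\delta\ge\gamma^{1/2}$. Together with (C6), this gives

$$1/n\le\bar h^2\le a\le h\le\bar h\le\gamma\le\delta\lesssim\lambda^{9/2}n^{-3\kappa/2}.\tag{6.1}$$

In particular, $a/h\le\delta$ and $\delta^\beta a=o(r_n)$.

**Errors.** Let $J_j=I_j$, and let $J_0$ be $I_0$ enlarged by $da$ at each end. The error of a state is $v=(q_0,\dots,q_d,s)$, where

$$q_k=\tilde\theta_k-\theta_k\in C(J_k),\qquad s=h_0(\tilde\rho-\dot m)\in C(J_0).$$

Write $\Phi(v)$ for the error after one sweep. With $|t|_n=\max(|t|,1/n)$, let $[v]$ be the least constant such that, for all $z,z'$,

$$|q_j(z)-q_j(z')|\le[v]\,\gamma|z-z'|_n,\qquad|f(z)-f(z')|\le[v]\,\gamma^{3/2}|z-z'|_n^{1/2}\quad(f=q_0,s).$$

The link is allowed a rougher modulus because it is smoothed against an estimated covariate. Define the closed convex set

$$\mathcal B_n=\{v:\|v\|\le a,\ [v]\le1\}.$$

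For $v\in\mathcal B_n$ we have $\tilde U\in J_0$. Since $a/h=\gamma/\lambda$ and $a/\sqrt h\le\gamma^{3/2}/\lambda$,

$$\text{increments of size }O\big(a\min\{1,|z-z'|/h\}\big)\text{ contribute }O(1/\lambda)\text{ to }[v].\tag{6.2}$$

**Leading terms.** Let $L(t)=(1,t)'K(t)$ and $Q(t)=(1,t)'(1,t)K(t)$. For a function $\psi$ and a given $k$, write

$$\psi_z=\psi\{(Z_k-z)/h_k\},\qquad\tilde\psi_z=\psi\{(\tilde Z_k-z)/h_k\}.$$

Continue $w_0$ and $(Aq)_0$ as constants beyond the endpoints of $I_0$. For $z\in J_k$, put $D=\{t:z+h_kt\in I_k\}$ and $\Lambda_k(z)=\int_DQ$. The set $D$ contains $[da/h_k,1]$ or its reflection, and $a/h_k\to0$. Hence $\Lambda_k(z)$ is uniformly positive definite. Define

$$e_k(z)=\Lambda_k(z)^{-1}\frac{P_n(L_z\omega_k\varepsilon)}{h_kw_k(z)}+\frac{h_k^2\ddot\theta_k(z)}2\Lambda_k(z)^{-1}\int_Dt^2L(t)\,dt.$$

The first coordinates of the two summands are $\xi_k(z)$ and $b_k(z)$. Finally, with $e_{0,2}$ the second coordinate of $e_0$, set

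$$\mathbf e=\big(\Pi(\xi+b),\,e_{0,2}\big),\qquad Tv=(-\Pi Aq,\,0).$$

## Appendix B: Proofs of Theorems

The proofs rest on a maximal inequality and a linearisation of $\Phi$.

Fix $k$, and call a set $\{|Z_k-z|\le3h_k\}$ with $z\in J_k$ a *window*. Call a deterministic class $\mathcal F=\mathcal F_n$ of functions of $\mathbf X$ *tame* if, for a constant $C$ independent of $n$:

- each member is bounded by $C$ and vanishes outside some window;
- for each $\eta\in[1/n,1]$, the class splits into at most $\exp(C\lambda/\eta)$ parts of diameter at most $C\sqrt\eta$ in the supremum norm.

**Lemma 1** *Assume (C2)–(C6). Let $\mathcal F$ be tame, and let $\zeta=1$ or $\zeta=\varepsilon$. With probability tending to one, every window has $P_n$-measure $O(h_k)$, and*

$$\sup_{f\in\mathcal F}h_k^{-1}|(P_n-P)\zeta f|\lesssim a\lambda^{-1/2}.$$

*Proof.* Choose $O(1/h_k)$ sets $S=\{|Z_k-z|\le4h_k\}$ so that each window lies in one of them. If $|G|\le\varrho(1+|\varepsilon|)1_S$, then (C4) and (C5) give $E|G|^\ell\lesssim\ell!(C\varrho)^\ell h_k$ for $\ell\ge2$. By Bernstein's inequality (Boucheron *et al.*, 2013, Theorem 2.10), with probability at least $1-2e^{-x}$,

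$$|(P_n-P)G|\lesssim\varrho\big\{(h_kx/n)^{1/2}+x/n\big\}.\tag{7.1}$$

Taking $x=2\lambda$ gives $P_n(1+|\varepsilon|)1_S\lesssim h_k$ for all $S$, with probability tending to one. This proves the first claim.

Now consider the members of $\mathcal F$ that vanish outside a given $S$. Let $\eta_i=4^{-i}$, and let $i_*\lesssim\lambda$ be the first index with $\eta_{i_*}\le\lambda/(nh_k)$. Then $\eta_{i_*}>\lambda/(4nh_k)\ge1/n$. At each level $\eta_i$ choose one representative per part, and let $f_i$ be the representative of $f$. With $f_{-1}=0$,

$$f=\sum_{i=0}^{i_*}(f_i-f_{i-1})+(f-f_{i_*}).$$

The $i$th difference is $O(\sqrt{\eta_i})$ and ranges over at most $\exp(2C\lambda/\eta_i)$ functions. Apply (7.1) to each of them with $x=(2C+2)\lambda/\eta_i\lesssim nh_k$. Outside an event of probability $2n^{-2}$, level $i$ contributes $O\{(h_k\lambda/n)^{1/2}\}$ to $(P_n-P)\zeta f$. The last term contributes at most $C\eta_{i_*}^{1/2}(P_n+P)|\zeta|1_S$, which has the same order.

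Summing over the levels and dividing by $h_k$ gives $O\{\lambda^{3/2}(nh)^{-1/2}\}=O(a\lambda^{-1/2})$. The total exceptional probability is $O\{\lambda/(hn^2)\}\to0$. ∎

**Lemma 2** *Assume (C1)–(C6). With probability tending to one, $\Phi$ is well defined on $\mathcal B_n$, $\|\mathbf e\|\lesssim a\lambda^{-1/2}$, and*

$$\sup_{v\in\mathcal B_n}\|\Phi(v)-\mathbf e-Tv\|=o(r_n),\qquad\sup_{v\in\mathcal B_n}[\Phi(v)]\lesssim1/\lambda.$$

*Proof.* Fix $k$ and let $\tau(t,z)=\theta_k(t)-\theta_k(z)-\dot\theta_k(z)(t-z)$. Put

$$\tilde R=\tilde\omega_k\{m(U)-\tilde\mu\}+\tilde W_k\{q_k(\tilde Z_k)+\tau(\tilde Z_k,z)\},\qquad R=W_k\tau(Z_k,z)-\omega_k\sum_{l\ne k}c_lq_l(Z_l).$$

In terms of $y_k(z)=\big(\alpha_0-\theta_k(z),\,h_k\{\alpha_1-\dot\theta_k(z)\}\big)'$, equation (2.2) reads

$$\Gamma y_k=N+F,\tag{7.2}$$

where

$$\Gamma=h_k^{-1}P_n(\tilde Q_z\tilde W_k),\qquad N=h_k^{-1}P_n(\tilde L_z\tilde\omega_k\varepsilon),\qquad F=h_k^{-1}P_n(\tilde L_z\tilde R).$$

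For $v\in\mathcal B_n$ we have

$$|\tilde Z_k-Z_k|/h_k+|\tilde\omega_k-\omega_k|+|\tilde W_k-W_k|\lesssim a/h\le\delta.\tag{7.3}$$

On the window at $z$, both $R$ and $\tilde R$ are $O(a)$.

*Step 1: tame classes.* Given $\eta\in[1/n,1]$, take a grid with $O(1/\eta)$ points and spacing at most $\eta$. On it, round $q_j$ to multiples of $\gamma\eta$, and round $q_0$ and $s$ to multiples of $\gamma^{3/2}\sqrt\eta$. For each function, the first rounded value has polynomially many possibilities in $n$. Each later value has at most five, given its predecessor. This splits $\mathcal B_n$ into $\exp\{O(\lambda/\eta)\}$ cells.

Within a cell, $q_j$ and $\tilde U$ vary by $O(\min\{a,\gamma\eta\})$, and

$$\min\{a,\gamma\eta\}\le(a\gamma\eta)^{1/2}\le\gamma^{3/2}\sqrt\eta=h\delta\sqrt\eta .$$

The functions $q_0$ and $s$ vary by $O(h\delta\sqrt\eta)$. So do $q_0(\tilde U)$ and $s(\tilde U)$, because $\tilde U$ varies by $O(\eta)$ and $[v]\le1$. Hence $\tilde Z_k/h_k$ and $\tilde\omega_k$ vary by $O(\delta\sqrt\eta)$.

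Let $\psi$ be any entry of $Q$; it is Lipschitz. For $1/n\le|z-z'|\le h_k$, put $\Delta=|z-z'|/h_k$. We claim that the following classes, indexed by $v$, $z$ and $z'$, are tame:

(i) $\psi_z\omega_k$ and $\psi_zW_k$;

(ii) $\delta^{-1}(\tilde\psi_z\tilde\omega_k-\psi_z\omega_k)$ and $\delta^{-1}\psi_zR$;

(iii) $\Delta^{-1}(\psi_z-\psi_{z'})\tilde\omega_k$, for $k\ge1$;

(iv) $(\Delta\gamma/h)^{-1/2}(\tilde\psi_z-\tilde\psi_{z'})\tilde\omega_0$, for $k=0$.

Each member vanishes outside the window at $z$. Boundedness follows from (7.3), the bound $R=O(a)$ and $\Delta\le1\le\gamma/h$. For fixed $z,z'$, the functions in (i)–(iii) vary by $O(\sqrt\eta)$ within a cell, by the preceding paragraph. The same holds in (iv), since $\tilde\psi_z-\tilde\psi_{z'}$ varies by at most a constant times

$$\min\{\Delta,\gamma\eta/h\}\le(\Delta\gamma/h)^{1/2}\sqrt\eta .$$

Finally, all four are Lipschitz in $(z,z')$ with constants polynomial in $n$. Partitioning these parameters therefore costs a further factor $\exp\{O(\lambda)\}$. This proves the claim. From now on we work on the event where Lemma 1 holds for all these classes.

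*Step 2: expansion.* Since $h\le\sqrt a$, we have $|q_0(\tilde U)-q_0(U)|\lesssim h\delta\sqrt a\le\delta a$. Taylor's formula then gives

$$m(U)-\tilde\mu=-\sum_lc_lq_l(Z_l)+O(\delta a).$$

Also $\tau(\tilde Z_k,z)-\tau(Z_k,z)=O(h_ka)$ on the window at $z$. By (7.3) and $W_k=c_k\omega_k$, it follows that $\tilde R=R+O(\delta a)$ there.

Now use (7.3), the window bound, classes (i) and (ii), and $E(\varepsilon|\mathbf X)=0$. They give

$$\Gamma=h_k^{-1}P(Q_zW_k)+O(\delta),\qquad F=h_k^{-1}P(L_zR)+O(\delta a),$$

$$N=h_k^{-1}P_n(L_z\omega_k\varepsilon)+O(\delta a),\qquad h_k^{-1}P_n(L_z\omega_k\varepsilon)=O(a\lambda^{-1/2}).$$

The last bound gives $\|e_k\|\lesssim a\lambda^{-1/2}$, and hence the bound on $\mathbf e$. By (C5) and the uniform continuity of $\ddot\theta_k$, the two expectations are

$$h_k^{-1}P(Q_zW_k)=\int_DQ(t)w_k(z+h_kt)\,dt=w_k(z)\Lambda_k(z)+O(\delta^\beta)$$

and

$$\begin{aligned}h_k^{-1}P(L_zR)&=\int_DL(t)w_k(z+h_kt)\{\tau(z+h_kt,z)-(Aq)_k(z+h_kt)\}\,dt\\&=w_k(z)\Big\{\tfrac12h_k^2\ddot\theta_k(z)\int_Dt^2L(t)\,dt-(Aq)_k(z)\,\Lambda_k(z)\binom10\Big\}+o(r_n).\end{aligned}$$

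Thus $\Gamma^{-1}$ exists and is bounded, and (7.2) becomes

$$y_k=e_k-\binom{(Aq)_k}{0}+o(r_n)\tag{7.4}$$

uniformly in $z$ and $v$.

*Step 3: increments.* The kernel is Lipschitz, windows have $P_n$-measure $O(h_k)$, and $\partial\tau/\partial z=O(h_k)$ on the window. Hence $\Gamma^{-1}$ and $F/a$ are bounded, with Lipschitz constants $O(1/h)$. Since $N=O(a)$, their increments contribute $O(1/\lambda)$ to the seminorm of $y_k=\Gamma^{-1}(N+F)$, by (6.2).

It remains to treat the increments of $N$. For $1/n\le|z-z'|\le h_k$, classes (iii) and (iv) give

$$|N(z)-N(z')|\lesssim\begin{cases}a\Delta\le\lambda^{-1}\gamma|z-z'|,&k\ge1,\\[2pt] a(\Delta\gamma/h)^{1/2}\le\lambda^{-1}\gamma^{3/2}|z-z'|^{1/2},&k=0.\end{cases}$$

For larger distances use $N=O(a)$ and (6.2). For smaller distances pass through a third point whose distance from both lies in $[1/n,2/n]$. So the errors before standardisation have seminorm $O(1/\lambda)$.

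*Step 4: standardisation.* Let $u_k$ be the first coordinate of $y_k$, so that $u_k=O(a)$. By Step 3, $g_j+u_j$ and its square lie within $O(1/n)$ of functions with bounded Lipschitz constants, namely their linear interpolants at spacing $1/n$.

With probability tending to one, the empirical distribution function of each $X_j$ is uniformly within $\lambda n^{-1/2}=o(r_n)$ of the true one. Integration by parts then shows that the first two sample moments of $g_j+u_j$ are within $o(r_n)$ of the population moments. By (2.1), the sample mean is $Eu_j(X_j)+o(r_n)$, and the sum of the sample variances is

$$1+2\sum_jE\{g_j(X_j)u_j(X_j)\}+o(r_n).$$

The standardised component is therefore $g_j+(\Pi u)_j+o(r_n)$. Together with (7.4), this proves the expansion of $\Phi$.

The standardised error has the form $\{1+O(a)\}u_j+O(a)g_j+\text{constant}$, with coefficients free of $z$. So the bound $O(1/\lambda)$ on the seminorm persists. The sign restriction holds with probability tending to one, because the relevant sample covariance is $Cov\{X_1,g_1(X_1)\}+o_p(1)$ uniformly in $v$. ∎

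**Proof of Theorem 1.** Work on the event of Lemma 2. To solve $v-Tv=v'$, first find $q$ on the intervals $I_k$ by applying $\Psi^{-1}$, and then put $v=v'+Tv$. Thus $(I-T)^{-1}$ is bounded uniformly in $n$.

Let $T_nv$ be the linear interpolant of $Tv$ on grids of the $I_k$ with spacing between $h$ and $2h$, continued as a constant beyond $I_0$. By (C5), $\|T_n-T\|\lesssim h^\beta$, so $(I-T_n)^{-1}$ is also uniformly bounded. Moreover, $T_nv$ has Lipschitz constant $O(\|v\|/h)$.

The Newton map

$$\Xi(v)=(I-T_n)^{-1}\{\Phi(v)-T_nv\}$$

has the same fixed points as $\Phi$. For $v\in\mathcal B_n$, Lemma 2 gives $\|\Xi(v)\|\lesssim a\lambda^{-1/2}$. The identity $\Xi(v)=\Phi(v)+T_n\{\Xi(v)-v\}$, with Lemma 2 and (6.2), gives $[\Xi(v)]\lesssim1/\lambda$. Hence $\Xi$ maps $\mathcal B_n$ into itself for large $n$.

For a fixed sample, (7.2) shows that $\Phi$, and hence $\Xi$, is continuous on $\mathcal B_n$. It also shows that the functions in the image are bounded and share a Lipschitz constant, so the image is relatively compact. Schauder's theorem states that a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its image is relatively compact. Applying it to $\Xi$ completes the proof. ∎

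**Proof of Theorem 2.** At a fixed point in $\mathcal B_n$, Lemma 2 reads $q=\Pi(\xi+b)-\Pi Aq+o(r_n)$. That is,

$$\Psi(\hat\theta-\theta)=\Pi(\xi+b)+o(r_n).\tag{7.5}$$

For a bounded function $\phi$, the integral $\int\phi\,\xi_k$ is the sample average of $\varepsilon$ times a function of $\mathbf X$ bounded by $C\|\phi\|$. Hence

$$E\Big|\int\phi\,\xi_k\Big|\lesssim\|\phi\|\,n^{-1/2}.\tag{7.6}$$

Taking $\phi=f_j$ and $\phi=g_jf_j$ gives $\|\Pi\xi-\xi\|=O_p(n^{-1/2})=o_p(r_n)$. This proves the expansion.

At an interior point, $(nh_k)^{1/2}\xi_k(z)$ is a sum of centred i.i.d. terms. Its variance is

$$w_k(z)^{-2}\int K^2(t)w_k(z+h_kt)\,dt\to\int K^2\big/w_k(z),$$

and the third absolute moments of its terms sum to $O\{(nh_k)^{-1/2}\}$.

Two distinct points with the same $k$ eventually have disjoint windows, so the covariance is zero. For pairs $(k,z)$ and $(l,z')$ with $k\ne l$, label them so that $h_k\le h_l$. The absolute covariance is then at most a constant times

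$$\sup_{x\in I_k}\int_{|y-z'|\le h_l}|p_{kl}(x,y)|\,dy.$$

This tends to zero, because $\{p_{kl}(x,\cdot):x\in I_k\}$ is compact in $L^1$ and hence uniformly integrable. Lyapunov's theorem and the Cramér–Wold device finish the proof. ∎

**Proof of Corollary 1.** Here $r_n\lesssim(nh)^{-1/2}$. Put $\chi=\xi+b-H^2B$. By (7.5),

$$\hat\theta-\theta-\Psi^{-1}\Pi H^2B=\chi+\Psi^{-1}(\Pi-I-\Pi A)\chi+o_p(r_n).$$

At an interior point, $\chi_k(z)=\xi_k(z)$ for large $n$. It remains to show that the middle term is negligible.

The operator $\Pi-I-\Pi A$ is an integral operator whose kernel sections are bounded in $L^1$. By the Riesz representation theorem and Fubini's theorem, the middle term at $(k,z)$ equals $\sum_l\int\phi_l\chi_l$, with $\phi_l\in L^1(I_l)$ independent of $n$.

The function $b_l-h_l^2B_l$ is $O(h^2)$ and is supported within $h_l$ of the endpoints. It therefore contributes $o(h^2)$. For the noise, use $\sup_zE|\xi_l(z)|\lesssim(nh)^{-1/2}$ and (7.6). For every bounded $\phi$ they give

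$$(nh)^{1/2}E\Big|\int\phi_l\xi_l\Big|\lesssim\|\phi_l-\phi\|_{L^1}+h^{1/2}\|\phi\|.$$

Let $n\to\infty$, and then let $\phi\to\phi_l$ in $L^1$. The middle term is thus $o_p\{(nh)^{-1/2}\}$, and Theorem 2 gives the limit. ∎

**Proof of Proposition 1.** By (C5) and the Arzelà–Ascoli theorem, $A$ is compact. By the Fredholm alternative, it suffices to show that $\Psi$ is injective.

By (2.1), $\Pi$ is a projection whose kernel consists of the vectors $(0,t_1+t_0g_1,\dots,t_d+t_0g_d)$. Suppose $\Psi q=0$. Then $\Pi q=q$, and $y=q+Aq$ lies in this kernel. For every $q^*\in\mathcal C$,

$$\sum_k\int w_kq_k^*y_k=E\Big[\frac{\{\sum_kc_kq_k^*(Z_k)\}\{\sum_kc_kq_k(Z_k)\}}{V\{m(U)\}}\Big].$$

First take $q_j^*=y_j=t_j+t_0g_j$ and $q_0^*(u)=-\dot m(u)(\sum_jt_j+t_0u)$. The right side vanishes and the left side is $\sum_j\int w_jy_j^2$, so $y=0$.

Next take $q^*=q$. This gives $\sum_kc_kq_k(Z_k)=0$ a.s. By hypothesis, $(0,q_1,\dots,q_d)$ lies in the kernel of $\Pi$. Since $\Pi q=q$, all $q_j$ vanish. Then $q_0(U)=0$ a.s., and $w_0>0$ gives $q_0=0$. ∎
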